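# On the Statistical Threshold of Wasserstein Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein robust federated learning (WAFL) minimizes a penalized surrogate of the loss. Its penalty $\gamma$ is placed above the smoothness constant of the loss so that the surrogate can be computed. We show that this computational threshold is also a statistical one. For smooth loss classes of complexity $V$ on $\mathbb R^d$, we determine the minimax excess surrogate risk from $n$ samples, up to universal constants, for every $\gamma>0$. It is $\sqrt{V\log d/n}$ at the threshold and $\sqrt{Vd/n}$ at any fixed penalty below it, and we give the exact crossover. Under a Bernstein condition, where the non-robust rate is nearly $V/n$, the high-dimensional minimax rate at the threshold is $(V\log d/n)^{4/5}$. This exponent comes from the optimal rate of smooth convex optimization, although the lower bound holds for learners with unlimited computation and communication.

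## 1 Introduction

A model trained on the clients of a federated network is often deployed on data from a nearby, different distribution. Nguyen et al. [1] address this with WAFL, which guards against a Wasserstein ball around a mixture of the clients' distributions. Following Sinha et al. [2], they fix the dual variable $\gamma$ and replace each loss by a surrogate, defined by maximizing over perturbations of the data point.

They take $\gamma$ above the smoothness constant of the loss, which makes the inner maximization concave. Their bound on the excess surrogate risk [1, proof of Theorem 4.4] makes no use of this concavity. It covers the loss class in the supremum norm, through its parameters, and has the same value for every $\gamma$. Ordinary learning needs only covers in $L_2$, whose entropy can be smaller by a factor of the data dimension.

How far can the bound be improved? More precisely, if the original losses have $L_2$ complexity $V$, how many samples does the surrogate need? Our contributions are:

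- We find the minimax rate for all $\gamma$, $n$ and $d$, up to universal constants (Theorem 4.2). Robustness multiplies the sample size by at most $O(\log d)$ down to and including the threshold. At a fixed penalty below it, the factor is of order $d$.
- We find the minimax rate under a Bernstein condition in high dimension (Theorem 4.4). At the threshold its exponent is $4/5$, so the fast rate of ordinary learning is lost.
- For the exact Wasserstein ball of radius $\rho$, we show that an error of order $\rho^2$ persists until $n$ is of order $Vd/\rho^2$ (Corollary 5.1).

## 2 Related Work

**Wasserstein robust generalization.** The argument of [1] follows Lee and Raginsky [3] and Sinha et al. [2]. It uses the fact that taking the surrogate does not increase supremum distances. Recent upper bounds based on covering the surrogate class include [5, 6]. Gao [4] bounds the ordinary risk by the empirical robust risk, and uses an expansion of the robust risk with a remainder of order $\rho^2$. We know of no earlier matching upper and lower bounds in terms of the penalty and the $L_2$ entropy of the original class.

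**Adversarially robust learning.** Montasser, Hanneke and Srebro [7] showed that a class of VC dimension one need not be properly robustly learnable. They give each hypothesis a private region that only the adversary can reach. Constructions (c) and (d) in Appendix C are smooth versions of their idea. Perturbation sets of size $k$ cost roughly a factor $\log k$ [8, 9], and dimension factors arise for $\ell_\infty$ attacks [10].

The closest idea to our upper bound is due to Ashtiani, Pathak and Urner [11]. For properly compressible binary classes, they show that a query-efficient adversary implies a sample-efficient robust learner. We treat real-valued entropy classes, pay only $\log d$ for a whole gradient, and show that the resulting bounds are attained.

**Techniques.** The fast-rate lower bound uses Nesterov's chain function [12], with flat regions as in Woodworth and Srebro [13]. We arrange such chains on a tree to turn an oracle lower bound into a statistical one. Below the threshold we use an entropy-conditioning step, as in [14], to reduce to short lists of candidates, as in multiclass learning [15].

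## 3 Learning with the Wasserstein Surrogate

### 3.1 Surrogate Risk in Federated Learning

Client $i\in[m]$ holds $n_i$ samples from a distribution $P_i$ on $\mathbb R^d$, and all samples are independent. Here $d\ge2$ is the dimension of the *data*. Put $n=\sum_i n_i$, $\lambda_i=n_i/n$ and $P_\lambda=\sum_i\lambda_iP_i$. Let $\widehat P_\lambda$ be the pooled empirical distribution, and write $Pg=\int g\,dP$.

For a loss $f$ and $\gamma>0$, the surrogate is

$$\phi_\gamma f(z)=\sup_{x\in\mathbb R^d}\Big\{f(x)-\frac\gamma2\|x-z\|^2\Big\}.$$

The factor $1/2$ makes the cost $1$-strongly convex, so the concavity threshold equals the smoothness constant. For a loss class $\mathcal F$, put $\Phi_\gamma=\{\phi_\gamma f:f\in\mathcal F\}$ and

$$\mathscr E^\gamma(P,f)=P\phi_\gamma f-\inf_{f'\in\mathcal F}P\phi_\gamma f'.$$

This is the excess risk that [1] bounds before adding a term for distribution shift. *Surrogate ERM*, the objective of WAFL, minimizes $\widehat P_\lambda\phi_\gamma f$ over $\mathcal F$ up to a tolerance $\varepsilon_{\rm opt}$.

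### 3.2 Loss Classes

We take $\mathcal F$ countable to avoid measurability issues, and normalize the constants $M_\ell,L_z,L_{zz}$ of [1] to one. The threshold is then $\gamma=1$.

**Assumption 3.1.** Every $f\in\mathcal F$ satisfies $|f|\le1$ and $\|\nabla f\|\le1$, and $\nabla f$ is $1$-Lipschitz.

Let $D(\mathcal G,\epsilon)=\sup_P\log\mathcal N(\mathcal G,L_2(P),\epsilon)$. The supremum is over finitely supported distributions, and nets are subsets of $\mathcal G$.

**Assumption 3.2.** $D(\mathcal F,\epsilon)\le V\log(e/\epsilon)$ for $0<\epsilon\le1$.

We call a class satisfying both assumptions *admissible*. Assumption 3.2 is the usual VC-type condition, under which the non-robust rate is $\sqrt{V/n}$. It covers the Lipschitz-parametrized balls of [1]. It also covers every class whose pseudo-dimension is at most a small multiple of $V$ [16, Theorem 2.6.7].

Under Assumption 3.1, an inner maximizer $x^*$ exists and satisfies $\nabla f(x^*)=\gamma(x^*-z)$. Together with the bounds on $f$ and $\nabla f$, this gives

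$$\|x^*-z\|\le\min\{1/\gamma,\,2/\sqrt\gamma\},\qquad f\le\phi_\gamma f\le\min\{1,\,f+1/(2\gamma)\}.\tag{1}$$

Throughout, $c$ and $C$ are positive universal constants that may change between uses, and $\asymp$ is equality up to such constants. The integer $V$ is at least a universal constant $V_0$.

## 4 Minimax Robust Generalization Bounds

**Definition 4.1.** A learner knows $\mathcal F$ and $\gamma$, sees all samples, and returns a possibly random $\widehat f\in\mathcal F$. The minimax risk is

$$\mathfrak M_\gamma=\sup_{\mathcal F\text{ admissible}}\ \inf_{\widehat f}\ \sup_{P_1,\dots,P_m}\mathbf E\,\mathscr E^\gamma(P_\lambda,\widehat f).$$

Write $R_n(x)=\min\{1,\sqrt{x/n}\}$.

**Theorem 4.2 (Minimax rate for every penalty).** For all $\gamma>0$, $d\ge2$, $V\ge V_0$ and $n_1,\dots,n_m$,

$$\mathfrak M_\gamma\asymp R_n(V)+\frac{R_n(V\log d)}{1+\gamma}+(1-\gamma)_+\,R_n\big(Vd\log(2+1/\gamma)\big).$$

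Surrogate ERM attains the upper bound, plus $\varepsilon_{\rm opt}$. The lower bound holds with identical clients.

**Remark 4.3.** For large $d$ and $n\ge Vd\log(2+1/\gamma)$, robustness multiplies the required sample size by the following factors.

| Penalty | Order of $n\mathfrak M_\gamma^2/V$ |
|---|---|
| $\gamma\ge\sqrt{\log d}$ | $1$ |
| $1\le\gamma\le\sqrt{\log d}$ | $\gamma^{-2}\log d$ |
| $1-\sqrt{(\log d)/d}\le\gamma\le1$ | $\log d$ |
| $1/2\le\gamma\le1-\sqrt{(\log d)/d}$ | $(1-\gamma)^2d$ |
| $\gamma\le1/2$ | $d\log(1/\gamma)$ |

Supremum-norm covers of $\mathcal F$ cannot detect this transition. Construction (c) in Appendix C, with $\gamma=1/2$, gives an admissible class of $2^{cVd}$ functions at pairwise supremum distance at least $c$. For every Lipschitz parametrization of this class, the entropy integral $\mathscr C(\Theta)$ of [1] is at least $c\sqrt{Vd}$. At any penalty $\gamma\ge1$, Theorem 4.2 replaces it by $C\sqrt{V\log d}$.

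The conditioning of the inner problem does not affect the rate above the threshold. It does affect fast rates. Say that $P$ satisfies the *Bernstein condition* if some $f^*\in\mathcal F$ has

$$P(\phi_\gamma f-\phi_\gamma f^*)^2\le P(\phi_\gamma f-\phi_\gamma f^*)\qquad\text{for all }f\in\mathcal F.\tag{2}$$

Let $\mathfrak M_\gamma^{\rm B}$ be the minimax risk when $P_\lambda$ is required to satisfy (2). Without robustness, the analogous condition gives a rate of $V/n$ up to a logarithm.

For $1\le\gamma\le2$, put $\kappa=1/(\gamma-1)$ and

$$T_\kappa(\epsilon)=\sqrt\kappa\,\log\big(1+1/\sqrt{\kappa\epsilon}\big),\qquad T_\infty(\epsilon)=\epsilon^{-1/2}.$$

**Theorem 4.4 (Minimax fast rate).** There is a universal $c_0>0$ with the following property. Let $1\le\gamma\le2$ and $V\log d\le n\le c_0d^{1/3}V\log d$, and put $a=V\log d/n$. Then

$$\mathfrak M^{\rm B}_\gamma\asymp a\,T_\kappa(a^{2/5}).$$

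In particular,

$$\mathfrak M^{\rm B}_\gamma\asymp\Big(\frac{V\log d}{n}\Big)^{4/5}\qquad\text{for }1\le\gamma\le1+a^{2/5}.$$

Surrogate ERM attains the upper bound, plus $2\varepsilon_{\rm opt}$.

The exponent arises as follows. At $\gamma=1$, accelerated gradient ascent evaluates the surrogate to accuracy $\epsilon$ in about $\epsilon^{-1/2}$ steps. Each step can be described, simultaneously for most data points, by about $V\log d$ bits. Balancing $\epsilon^2$ against $a\epsilon^{-1/2}$ gives $\epsilon^2=a^{4/5}$. The lower bound builds a class in which every step reveals that much new information.

**Remark 4.5 (Scope).** Our hard classes are finite. A finite admissible class $\{f_i\}$ satisfies the parameter regularity conditions of [1] with universal constants: take $\ell(z,\theta)=\sum_i\chi(\theta-5i)f_i(z)$ and $\Theta=\{5i\}_i$, where $\chi$ is a smooth cutoff as in Appendix C. This loss need not be convex in $\theta$. The lower bounds concern learners that return a member of the class, and they concern the robust objective. They make no claim about the ordinary risk at one fixed shifted distribution.

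## 5 Choosing $\gamma$: The Exact Wasserstein Ball

For bounded continuous $f$ and $\rho>0$, strong duality [17] states that

$$\mathscr R_\rho(P,f):=\sup_{W_2(Q,P)\le\rho}Qf=\inf_{\gamma\ge0}\{\gamma\rho^2/2+P\phi_\gamma f\}.\tag{3}$$

Since $\phi_\gamma f$ is nonincreasing in $\gamma$, restricting to $\gamma\ge1$ raises the right side by at most $\rho^2/2$. In [1], the error from a suboptimal $\gamma$ is accepted for computational reasons. In high dimension, an error of this order cannot be removed by more computation.

Let $\mathfrak M^{\rm ball}_\rho$ be defined as in Definition 4.1, using the excess of $\mathscr R_\rho(P_\lambda,\cdot)$.

**Corollary 5.1.** For $0<\rho\le1/4$,

$$c\min\Big\{\rho^2,\ \rho\sqrt{Vd/n}\Big\}\le\mathfrak M^{\rm ball}_\rho\le\frac{\rho^2}2+C\sqrt{\frac{V\log d}n}.$$

Thus $\mathfrak M^{\rm ball}_\rho\asymp\rho^2$ whenever $V\log d/\rho^4\le n\le Vd/\rho^2$. The upper bound is attained using only penalties $\gamma\ge1$.

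## 6 Conclusion

In terms of the ordinary complexity of the loss class, the sampling term of WAFL can be improved to the rate of Theorem 4.2 and no further. The penalty that makes the inner problem concave also prevents a polynomial dependence on the data dimension. Under a Bernstein condition, the iteration complexity of the inner problem enters the minimax rate itself. Sharp fast rates for $n$ much larger than $d^{1/3}V\log d$ remain open.

# Appendix

## A Complexity of the Surrogate Class

A class $\mathcal G$ *$\epsilon$-shatters* $z_1,\dots,z_N$ if there are levels $l_j$ with the following property. For every $\sigma\in\{0,1\}^N$, some $g\in\mathcal G$ has $g(z_j)\ge l_j+\epsilon$ when $\sigma_j=1$ and $g(z_j)\le l_j$ when $\sigma_j=0$. Let $\operatorname{fat}(\mathcal G,\epsilon)$ be the largest such $N$. Rudelson and Vershynin [18, Theorem 1.2] prove that, for every class,

$$\mathcal J(\mathcal G):=\int_0^\infty\sqrt{D(\mathcal G,\epsilon)}\,d\epsilon\ \asymp\int_0^\infty\sqrt{\operatorname{fat}(\mathcal G,\epsilon)}\,d\epsilon.\tag{4}$$

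Call $x$ an *$\epsilon$-maximizer* at $z$ if $f(x)-\frac\gamma2\|x-z\|^2\ge\phi_\gamma f(z)-\epsilon$.

**Lemma A.1.** Let $\gamma\ge1$ and $0<\epsilon\le1$. There is a deterministic method that starts at $z$, makes $K$ queries to $\nabla f$, and returns an $\epsilon$-maximizer whenever all answers have error at most $\xi=\epsilon/289$. The number $K=K(\gamma,\epsilon)$ satisfies:

- $K\le5/\sqrt{\gamma\epsilon}$, and $K=0$ if $\gamma\epsilon\ge1$;
- $K\le CT_\kappa(\epsilon)$ if $\gamma\le2$.

*Proof.* If $\gamma\epsilon\ge1$, return $z$ and use (1).

Otherwise we use [19, Proposition 2]. For a convex $L$-smooth function $G$ with minimizer $x^*$, the accelerated gradient method with gradient errors $e_i$ satisfies

$$G(x_k)-G(x^*)\le\frac{2L}{(k+1)^2}\Big(\|x_0-x^*\|+\frac2L\sum_{i\le k}i\|e_i\|\Big)^2.$$

Take $G(x)=\frac\gamma2\|x-z\|^2-f(x)$ and $L=2\gamma$. If $\|x_0-x^*\|\le R$ and $k^2\xi\le\gamma R$, the gap is at most $16\gamma R^2/k^2$. The choices $R=1/\gamma$ and $k=\lceil4/\sqrt{\gamma\epsilon}\rceil$ prove the first claim. They also prove the second when $\kappa\epsilon\ge1$.

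Suppose $\gamma\le2$ and $\kappa\epsilon<1$. With $k=\lceil16\sqrt\kappa\rceil$, the gap is at most $R^2/(8\kappa)$. Since $G$ is $1/\kappa$-strongly convex, $\|x_k-x^*\|\le R/2$. Run stages with $R=1,1/2,1/4,\dots$, ending with the stage for which $R\in(\sqrt{\kappa\epsilon},2\sqrt{\kappa\epsilon}]$. In every stage $k^2\xi\le\kappa\epsilon\le R$. The final gap is at most $\epsilon$, and the total number of queries is at most $CT_\kappa(\epsilon)$. Use whichever method makes fewer queries. ∎

**Lemma A.2 (At and above the threshold).** Let $\gamma,\epsilon,K$ be as above, let $\mathcal F$ be admissible, and let $P$ be finitely supported. There is a set $\mathcal X$ of maps $\mathbb R^d\to\mathbb R^d$ with $\log|\mathcal X|\le CVK\log(d/\epsilon)$ and the following property. For each $f\in\mathcal F$, some $X\in\mathcal X$ gives an $\epsilon$-maximizer $X(z)$ at every $z$ outside a set of $P$-measure at most $\epsilon^2$. Consequently,

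$$D(\Phi_\gamma,8\epsilon)\le V\log(e/\epsilon)+CVK\log(d/\epsilon).\tag{5}$$

*Proof.* We first cover gradients. For $f,g\in\mathcal F$, $h>0$ and a coordinate vector $e_i$, smoothness gives

$$|\partial_i(f-g)(x)|\le\frac{|(f-g)(x+he_i)|+|(f-g)(x)|}{h}+h.$$

Let $Y$ be a finitely supported random vector. Let $P'$ be the equal mixture of the laws of $Y$ and $Y+he_I$, where $I$ is independent and uniform on $[d]$. Then

$$\big(\mathbf E\|\nabla f(Y)-\nabla g(Y)\|^2\big)^{1/2}\le\sqrt d\,\big(2\|f-g\|_{L_2(P')}/h+h\big).$$

Given $\beta\le1$, take $h=\beta/(3\sqrt d)$ and an $h^2$-net of $\mathcal F$ in $L_2(P')$. This yields a $\beta$-net of the gradients under the law of $Y$, of size at most $(9ed/\beta^2)^V$.

If $K=0$, let $\mathcal X$ consist of the identity. Otherwise put $\beta=\xi\epsilon/\sqrt K$ and run the method of Lemma A.1 from all $z$ simultaneously. Suppose the first $t-1$ queries were answered using $\nabla g_1,\dots,\nabla g_{t-1}$. The next query $Y_t(z)$ is then a function of $z$ determined by these choices. Fix a gradient $\beta$-net for the law of $Y_t(Z)$, where $Z\sim P$. Answer with a member $\nabla g_t$ within $\beta$ of $\nabla f$.

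There are at most $(9ed/\beta^2)^{VK}$ sequences of choices, and each determines an output map $X$. This bounds $|\mathcal X|$, since $K\le5/\sqrt\epsilon$. By Markov's inequality, some answer has error above $\xi$ with probability at most $K\beta^2/\xi^2=\epsilon^2$.

For (5), choose $g$ within $\epsilon$ of $f$ from a net under the law of $X(Z)$. Clip $g(X(z))-\frac\gamma2\|X(z)-z\|^2$ to $[-1,1]$. Its $L_2(P)$ distance from $\phi_\gamma f$ is at most $\epsilon+\epsilon+2\epsilon$. Moving the centers into $\Phi_\gamma$ doubles the radius. ∎

Below the threshold the inner problem is no longer concave. A direct grid argument would lose a factor $\sqrt{\log(1/(1-\gamma))}$, which the next lemma avoids.

**Lemma A.3 (Just below the threshold).** Let $\mathcal F$ be admissible, $\gamma=1-\Delta$ with $0<\Delta\le1/2$, and $0<\epsilon\le4\Delta$. Then

$$\operatorname{fat}(\Phi_\gamma,\epsilon)\le CV\Big[d\log\frac{8\Delta}\epsilon+\frac1\epsilon\log\frac{2d}\epsilon\Big].$$

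*Proof.* Let $A$ be a sufficiently large universal multiple of the bracket. Suppose $z_1,\dots,z_N$ are $\epsilon$-shattered at levels $l_j$ by the surrogates of functions $f_\sigma$. We may assume $N\ge V$. Write $G_{\sigma j}(x)=f_\sigma(x)-\frac\gamma2\|x-z_j\|^2$.

*Step 1: discrete near-maximizers.* Let $\mathcal U$ be a $\sqrt{\epsilon/(4\Delta)}$-net of the ball of radius $2$, with $\log|\mathcal U|\le\frac d2\log(100\Delta/\epsilon)$. By (1), some anchor $y\in z_j+\mathcal U$ lies within this distance of a maximizer of $G_{\sigma j}$. Let $x_{\sigma j}$ maximize $G_{\sigma j}(x)-\Delta\|x-y\|^2$. Then

$$G_{\sigma j}(x_{\sigma j})\ge\max G_{\sigma j}-\epsilon/4.$$

Since $G_{\sigma j}$ is $2$-smooth, it follows that $\|\nabla G_{\sigma j}(x_{\sigma j})\|\le\sqrt\epsilon$. Put $\delta=\sqrt\epsilon/4$, and round $x_{\sigma j}$ to a nearest point $W_j=W_j(\sigma)$ of $(\delta/\sqrt d)\mathbb Z^d$. This moves it by at most $\delta/2$, so

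$$G_{\sigma j}(W_j)\ge\phi_\gamma f_\sigma(z_j)-\epsilon/2.\tag{6}$$

*Step 2: counting on $V$ points.* We claim that $W_I=(W_j)_{j\in I}$ takes at most $e^{VA}$ values whenever $|I|=V$.

Fix one of the $|\mathcal U|^V$ choices of anchors $(y_j)_{j\in I}$. Then $x_{\sigma j}$ is the inner maximizer for the penalty $1+\Delta$ at

$$z_j'=(\gamma z_j+2\Delta y_j)/(1+\Delta).$$

This problem is $\Delta$-strongly concave. Apply Lemma A.2 to the empirical distribution of the $z'_j$, with accuracy $\epsilon'=\epsilon^2/4$. Project each $X(z_j')$ onto the unit ball around $z'_j$, which contains $x_{\sigma j}$. For each $\sigma$ with these anchors, one of the resulting maps satisfies

$$\frac1V\sum_{j\in I}\|X(z_j')-x_{\sigma j}\|^2\le\frac{2\epsilon'}\Delta+4\epsilon'^2\le4\epsilon=64\delta^2.$$

So $W_I$ lies in one of at most $\exp(CV\epsilon^{-1}\log(2d/\epsilon))$ balls of radius $9\delta\sqrt V$ in $\mathbb R^{Vd}$. By volume comparison, each ball contains at most $C^{Vd}$ grid points. The claim follows.

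*Step 3: short lists at all points.* Let $\sigma$ be uniform, and let $\mathsf H$ denote Shannon entropy. Choose $V$ indices greedily, each maximizing the entropy of $W_j$ given those already chosen, and call the resulting set $I$. For any $j$, every greedy increment is at least $\mathsf H(W_j\mid W_I)$. By Step 2, the increments sum to at most $VA$. Hence $\mathsf H(W_j\mid W_I)\le A$ for all $j$.

Let $p_j$ be the conditional law of $W_j$ given $W_I$, and put $\mathcal L_j=\{x:p_j(x)\ge e^{-8A}\}$. Markov's inequality applied to $-\log p_j(W_j)$ gives $\Pr(W_j\notin\mathcal L_j)\le1/8$.

*Step 4: decoding.* Put $\eta=\epsilon e^{-4A}/12$. For each value of $W_I$, fix an $\eta$-net of $\mathcal F$ in $L_2(\frac1N\sum_jp_j)$. Let $g$ be a member within $\eta$ of $f_\sigma$.

Call $j$ bad if $|f_\sigma-g|\ge\epsilon/4$ somewhere on $\mathcal L_j$. The fraction of bad indices is at most $16\eta^2e^{8A}/\epsilon^2=1/9$. Set $\widehat\sigma_j=1$ exactly when

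$$g(x)-\tfrac\gamma2\|x-z_j\|^2>l_j+\epsilon/4\quad\text{for some }x\in\mathcal L_j.$$

By shattering and (6), $\widehat\sigma_j=\sigma_j$ whenever $j$ is not bad and $W_j\in\mathcal L_j$. The average error probability is therefore at most $1/4$.

Fano's inequality, applied to each bit, gives $\mathsf H(\widehat\sigma)\ge N(\log2-\mathsf h(1/4))\ge N/8$, where $\mathsf h$ is binary entropy. But $\widehat\sigma$ is a function of $(W_I,g)$, so

$$N/8\le VA+V\log(e/\eta)\le CVA.\qquad∎$$

## B Proof of Theorem 4.2: Upper Bound

Put $U(\mathcal G)=\mathbf E\sup_{g,g'\in\mathcal G}(P_\lambda-\widehat P_\lambda)(g-g')$. The expected excess risk of surrogate ERM is at most $U(\Phi_\gamma)+\varepsilon_{\rm opt}$.

Symmetrization and Dudley's inequality [16] require only independence of the samples, and give $U(\mathcal G)\le C\mathcal J(\mathcal G)/\sqrt n$. Also $U\le4$ for our classes, and perturbing each function uniformly by $\delta$ changes $U$ by at most $4\delta$. In particular, $U(\mathcal F)\le CR_n(V)$.

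**Case $\gamma\ge1$.** Integrate (5), using the first claim of Lemma A.1:

$$\mathcal J(\Phi_\gamma)\le C\sqrt V\big(1+\gamma^{-1}\sqrt{\log(d\gamma)}\big)\le C\sqrt V\big(1+\gamma^{-1}\sqrt{\log d}\big).$$

This suffices when $V\log d\le n$. Otherwise (1) gives $U(\Phi_\gamma)\le U(\mathcal F)+2/\gamma$, which also suffices.

**Case $\gamma=1-\Delta\in[1/2,1)$.** By (1), $\phi_1f\le\phi_\gamma f\le\phi_1f+2\Delta$. For $\epsilon>4\Delta$ we therefore have $\operatorname{fat}(\Phi_\gamma,\epsilon)\le\operatorname{fat}(\Phi_1,\epsilon/2)$. Use Lemma A.3 for smaller $\epsilon$, and both directions of (4):

$$\mathcal J(\Phi_\gamma)\le C\mathcal J(\Phi_1)+C\sqrt V\big(\Delta\sqrt d+\sqrt{\log d}\big)\le C\big(\sqrt{V\log d}+\Delta\sqrt{Vd}\big).$$

This suffices when $Vd\le n$. Otherwise use $U(\Phi_\gamma)\le U(\Phi_1)+8\Delta$.

**Case $\gamma<1/2$.** For $\epsilon\le1$, take an $\epsilon$-net $\mathcal U$ of the ball of radius $2/\sqrt\gamma$, of size $M\le(5/(\epsilon\sqrt\gamma))^d$. The inner objective is $3$-Lipschitz on this ball around $z$. Hence

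$$|\phi_\gamma f(z)-\phi_\gamma g(z)|\le3\epsilon+\max_{u\in\mathcal U}|(f-g)(z+u)|.$$

The last term has $L_2(P)$ norm at most $\sqrt M\|f-g\|_{L_2(P')}$, where $P'$ is $P$ convolved with the uniform law on $\mathcal U$. So $D(\Phi_\gamma,4\epsilon)\le V\log(e\sqrt M/\epsilon)$, and $\mathcal J(\Phi_\gamma)\le C\sqrt{Vd\log(2+1/\gamma)}$. ∎

## C Proof of Theorem 4.2: Lower Bound

Say that a class *encodes $N$ bits with gap $\Gamma>0$* if there are distinct sites $z_0$ and $z_{j,b}$, for $j\in[N]$ and $b\in\{0,1\}$, and a map $\beta$ from the class onto $\{0,1\}^N$, such that $\phi_\gamma f(z_0)$ does not depend on $f$ and

$$\phi_\gamma f(z_{j,b})=\text{const}+\Gamma\,\mathbf 1\{\beta_j(f)\ne b\}.$$

A *seed* is a finite class of compactly supported functions that satisfies Assumption 3.1, and satisfies Assumption 3.2 with a universal constant $v_0$ in place of $V$. We set $V_0=2v_0$.

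We repeatedly place compactly supported pieces far apart. This preserves Assumption 3.1. By (1), the surrogate at a site then depends only on that site's own piece.

**Lemma C.1.** Suppose a seed encodes $N_0$ bits with gap $\Gamma$. Then some admissible class encodes $N\ge cVN_0$ bits with the same gap. If $0<p\le1$, $0<\eta\le1/2$ and $8np\eta^2\le N$, every learner for this class has expected excess risk at least $p\eta\Gamma/4$ under some distribution shared by all clients. If $\eta=\Gamma$, this distribution satisfies (2).

*Proof.* Take all sums of one function from each of $J=\lfloor V/(2v_0)\rfloor$ distant translates of the seed. This class encodes $N=JN_0$ bits.

Suppose $P$ gives mass $p_i$ to the region of translate $i$. Cover that translate, under the conditional law, at radius $\epsilon_i=\min\{1,\epsilon/\sqrt{Jp_i}\}$. The product is an $\epsilon$-net. Since $\epsilon/\epsilon_i\le e^{Jp_i/2}$, its size is at most

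$$\prod_i(e/\epsilon_i)^{v_0}\le(e/\epsilon)^{Jv_0}e^{Jv_0/2}\le(e/\epsilon)^V.$$

The rest is Assouad's argument. For $\omega\in\{0,1\}^N$, let $P_\omega$ put mass $1-p$ on $z_0$, mass $p(1+\eta)/(2N)$ on each $z_{j,\omega_j}$, and mass $p(1-\eta)/(2N)$ on each $z_{j,1-\omega_j}$. Take $f^*$ with $\beta(f^*)=\omega$. If $\beta(f)$ differs from $\omega$ in $s$ bits, then $g=\phi_\gamma f-\phi_\gamma f^*$ satisfies

$$P_\omega g=p\eta\Gamma s/N,\qquad P_\omega g^2=p\Gamma^2s/N.$$

This identifies the excess risk, and proves (2) when $\eta=\Gamma$.

For neighboring $\omega$, the Kullback–Leibler divergence between the sample laws is

$$\frac{np\eta}N\log\frac{1+\eta}{1-\eta}\le\frac{4np\eta^2}N\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\omega$, each bit is therefore estimated incorrectly with probability at least $1/4$. ∎

Taking $p=1$ and $\eta=\min\{1/2,\sqrt{N/(8n)}\}$ gives

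$$\mathfrak M_\gamma\ge c\,\Gamma R_n(VN_0).\tag{7}$$

**Two building blocks.** Fix a smooth radial cutoff $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $\|x\|\le1$ and $0$ for $\|x\|\ge2$. We use the same profile in every dimension, so its first two derivatives have universally bounded operator norms. Also define

$$w(x)=-\int_{\|x\|}^\infty\min\{t,\ 1/2,\ (2-t)_+/2\}\,dt.$$

Then $|w|\le5/8$, $\|\nabla w\|\le1/2$, and $w=0$ for $\|x\|\ge2$. Moreover,

$$w(x)\le\tfrac12\|x\|^2-\tfrac58,\quad\text{with equality for }\|x\|\le\tfrac12.\tag{8}$$

Almost everywhere, the Hessian eigenvalues of $w$ lie in $[0,1]$ on the unit ball and in $[-1/2,1/2]$ outside it.

**Four seeds.** Let $u$ and $u_\sigma$, for $\sigma\in\{0,1\}^{N_0}$, be compactly supported, with $\sum_\sigma u_\sigma^2\le1$. Place the sites far apart and put

$$f_\sigma(x)=\sum_{\text{sites }z}u(x-z)+\sum_{j=1}^{N_0}u_\sigma(x-z_{j,1-\sigma_j}).$$

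For any $P$, the second sum has $L_2(P)$ norm above $\epsilon/2$ for at most $4/\epsilon^2$ values of $\sigma$. The covering number is thus at most $1+4/\epsilon^2\le(e/\epsilon)^2$.

In each case below, a small universal $c\le1/2$ ensures both Assumption 3.1 and $\sum_\sigma u_\sigma^2\le1$.

**(a) Any $\gamma$.** Take $N_0=1$, $u=0$ and $u_\sigma=c\chi$. The gap is $c$.

**(b) $\gamma\ge1/2$.** Take $N_0=\lfloor\log_2d\rfloor$, $u=0$ and $u_\sigma(x)=c\chi(x)\langle e_\sigma,x\rangle$, where the $e_\sigma$ are distinct coordinate vectors. Since $u_\sigma(x)\le c\|x\|$, the inner maximum is attained at $ce_\sigma/\gamma$. The gap is $c^2/(2\gamma)$.

**(c) $\gamma<1$.** By volume comparison, the ball of radius $1/4$ contains $2^d$ points $a_\sigma$ at pairwise distance at least $1/8$. Take $N_0=d$ and

$$u=\gamma w,\qquad u_\sigma(x)=c(1-\gamma)\chi(32(x-a_\sigma)).$$

At most one $u_\sigma$ is nonzero at any point. The sum $u+u_\sigma$ is a convex combination of two functions satisfying Assumption 3.1. By (8), the gap is exactly $c(1-\gamma)$.

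**(d) $\gamma$ below a small universal constant.** Put $R=\sqrt{c/\gamma}$. The sphere of radius $R$ contains at least $(R/4)^{d-1}$ points $a_\sigma$ at pairwise distance at least $4$: lift a packing of the $(d-1)$-dimensional ball to a hemisphere. Take $u=0$ and $u_\sigma=c\chi(\cdot-a_\sigma)$, with

$$N_0=\lfloor(d-1)\log_2(R/4)\rfloor\asymp d\log(1/\gamma).$$

By rotation invariance the gap does not depend on $\sigma$. It is at least $c-\gamma R^2/2=c/2$.

By (7), seed (a) gives the first term of Theorem 4.2, and seeds (c) and (d) give the third. Seed (b) gives the second for $\gamma\ge1/2$. For $\gamma<1/2$, the third term dominates the second up to a constant. ∎

## D Proof of Theorem 4.4

Put $r^2=aT_\kappa(a^{2/5})$. The function $T_\kappa(\epsilon)$ increases with $\kappa$, so $a\log2\le r^2\le a^{4/5}$.

### D.1 Upper Bound

For finite $\kappa$, write $x=\kappa^{-1/2}a^{-1/5}$. Then $r^2=a^{4/5}\log(1+x)/x\ge a^{4/5}/(1+x)$. Hence $1+1/\sqrt{\kappa r}\le(1+x)^2$, which gives $T_\kappa(r)\le2T_\kappa(a^{2/5})$. This last inequality is immediate for $\kappa=\infty$.

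For $\epsilon\le r$, concavity of the logarithm gives $T_\kappa(\epsilon)\le\sqrt{r/\epsilon}\,T_\kappa(r)$. The assumed range of $n$ gives $\log(d/\epsilon)\le C\sqrt{r/\epsilon}\log d$. By (5) and Lemma A.1,

$$D(\Phi_\gamma,\epsilon)\le CVT_\kappa(\epsilon)\log(d/\epsilon)\le Cnr^3/\epsilon\qquad(\epsilon\le r).\tag{9}$$

We conclude by the offset method of [20]. Write $g=\phi_\gamma f-\phi_\gamma f^*$ and $h_g=2g-g^2/2$. Since $|g|\le2$, we have $|h_g|\le3|g|$, and $g\mapsto h_g$ is pointwise $4$-Lipschitz. By (2), the function $\widehat g$ corresponding to surrogate ERM satisfies

$$\begin{aligned}P_\lambda\widehat g-2\varepsilon_{\rm opt}&\le2(P_\lambda-\widehat P_\lambda)\widehat g-P_\lambda\widehat g^2\\&=(P_\lambda-\widehat P_\lambda)h_{\widehat g}-\tfrac12(P_\lambda+\widehat P_\lambda)\widehat g^2.\end{aligned}$$

Symmetrization with independent signs $s_i$ bounds the expectation of the right side by

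$$2\,\mathbf E\sup_g\frac1n\sum_i\big[s_ih_g(Z_i)-\tfrac12g(Z_i)^2\big].$$

Condition on the data, and let $\pi g$ be a nearest point in a minimal empirical $r$-net. Then $\widehat P_\lambda g^2\ge\frac12\widehat P_\lambda(\pi g)^2-r^2$. For each net point $g$,

$$\mathbf E_s\exp\Big(\frac1{18}\sum_i\big[s_ih_g(Z_i)-\tfrac14g(Z_i)^2\big]\Big)\le1.$$

Apply the exponential maximal inequality to the net, and Dudley's inequality to the increments $h_g-h_{\pi g}$. The expected supremum is at most

$$\frac{18D(\Phi_\gamma,r)}n+\frac{r^2}2+\frac C{\sqrt n}\int_0^r\sqrt{D(\Phi_\gamma,\epsilon)}\,d\epsilon.$$

By (9), this is at most $Cr^2$. ∎

### D.2 A Tree of Chains

**Proposition D.1.** Let $1\le\kappa<\infty$ and $\gamma=1+1/\kappa$. For an integer $T\ge1$, put $k=\sqrt\kappa/8$ and $\Lambda=\kappa e^{2T/k}$. If $d\ge C\Lambda^6$, some seed encodes $T\lfloor\log_2d\rfloor$ bits with a gap satisfying $c/\Lambda\le\Gamma\le1/8$.

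The point is that the entropy exponent $v_0$ of the seed does not grow with $T$.

*Proof. Step 1: one chain.* Let $c_1\le1/64$ be a small universal constant. Put $q=e^{-1/k}$ and $S=T+\lceil k\rceil$. Define

$$y_t^*=c_1\sqrt{1-q^2}\,q^{t-1}\quad(1\le t\le S),\qquad F_t=\frac1\kappa\sum_{s=t+1}^Sy_s^*\quad(0\le t\le S).$$

For $1\le t<S$, put $\delta_t=(y_t^*-y_{t+1}^*)/2$. Since $(1-q)^2/q\ge k^{-2}=64/\kappa$, we have $F_t\le\delta_t/32$.

Let $\psi_t$ be the convex function with $\psi_t(0)=0$ and

$$\psi_t'(s)=\min\{F_t,\ (s-\delta_t)_+/32\}.$$

It vanishes on $(-\infty,\delta_t]$, and $\psi_t'(2\delta_t)=F_t$. For $1\le\ell\le S$, define the chain of length $\ell$ on $\mathbb R^S$ by

$$H_\ell(y)=-F_0y_1+\sum_{1\le t<\ell}\psi_t(y_t-y_{t+1}).$$

The difference operator has norm at most $2$, so $H_\ell$ is convex and $1/8$-smooth. From $1-q\ge1/(1+k)\ge1/(2\sqrt\kappa)$ we get $(\sum_{t\ge\ell}F_t^2)^{1/2}\le2c_1q^\ell/\sqrt\kappa$ for $\ell\ge0$. Thus $H_\ell$ is $4c_1$-Lipschitz. For $\|y\|\le2$ and $\ell\le\ell'$,

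$$|H_\ell(y)|\le\frac{8c_1}{\sqrt\kappa}\le\frac1{8\sqrt\kappa},\qquad|H_{\ell'}(y)-H_\ell(y)|\le\frac{q^\ell}8.\tag{10}$$

The identities $-F_{t-1}+F_t+y_t^*/\kappa=0$ show that $y^*$ minimizes $H_S(y)+\|y\|^2/(2\kappa)$. Now replace $H_S$ by $H_T$, and set the coordinates of $y^*$ after $T$ to zero. This lowers the value by at least

$$\frac1{2\kappa}\sum_{t>T}(y_t^*)^2\ge\frac{c_1^2}{4\Lambda}.\tag{11}$$

*Step 2: directions indexed by a tree.* Use an alphabet of size $B=2^{\lfloor\log_2d\rfloor}$. Select $S$ disjoint blocks of $\lfloor d/S\rfloor$ coordinates. Give each word $\alpha$ of length $t\in[S]$ an independent normalized sign vector $v_\alpha$ in block $t$.

By Hoeffding's inequality, the probability that two distinct words have $|\langle v_\alpha,v_{\alpha'}\rangle|>d^{-1/4}$ is at most

$$4d^{2S}\exp\big(-\lfloor d/S\rfloor/(2\sqrt d)\big).$$

This is below one, because $S\le2\sqrt\Lambda$ and $d\ge C\Lambda^6$. Fix vectors with no such pair.

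Put $\tau_0=6d^{-1/8}$. For $\tau\ge\tau_0$ and $\|x\|\le2$,

$$\#\{\alpha:|\langle v_\alpha,x\rangle|>\tau/2\}\le32/\tau^2.\tag{12}$$

Indeed, summing $M$ such vectors with suitable signs gives $M\tau/2\le2\sqrt{M+M^2d^{-1/4}}$, and $d^{-1/4}\le\tau^2/32$.

The definition of $\delta_t$ and the bound $d\ge C\Lambda^6$ also give, for a universal $c_2\le1$ and all $t<S$,

$$\delta_t\ge c_2\kappa^{-3/4}q^t\ge c_2e^{-1}\Lambda^{-3/4}\ge\tau_0.\tag{13}$$

*Step 3: the class and its gap.* For a word $\sigma$ of length $S$, write $\sigma|t$ for its prefix of length $t$. Let $U_\sigma$ be the matrix with orthonormal rows $v_{\sigma|1},\dots,v_{\sigma|S}$. Let $\beta(\sigma)$ be the binary expansion of $\sigma|T$. Around distant sites $z_{j,b}$, define

$$f_\sigma(z_{j,b}+x)=w(x)-\chi(x)H_\ell(U_\sigma x),\qquad\ell=\begin{cases}S,&b=\beta_j(\sigma),\\T,&b\ne\beta_j(\sigma),\end{cases}$$

for $\|x\|\le2$. Set $f_\sigma=0$ elsewhere, and place $z_0$ far from these balls.

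On the unit ball, the Hessian eigenvalues lie almost everywhere in $[-1/8,1]$. Outside it, their absolute values are at most $1/2+1/8+Cc_1$. The value and gradient differ from those of $w$ by at most $Cc_1$. So Assumption 3.1 holds for small $c_1$, and the inner objective is concave.

For $\|x\|\le1/2$, that objective equals

$$-\tfrac58-H_\ell(U_\sigma x)-\|x\|^2/(2\kappa).$$

When $\ell=S$ it is stationary, hence globally maximal, at $U_\sigma^\top y^*$. For either value of $\ell$, the maximum does not depend on $\sigma$, by rotation invariance. By (10) and (11), the class encodes $T\log_2B$ bits with $c_1^2/(4\Lambda)\le\Gamma\le1/8$.

*Step 4: entropy of the original losses.* Fix a finitely supported $P$ and $\epsilon\le1$. If $\epsilon\ge\kappa^{-1/2}$, one function covers the class by (10). So assume $\kappa<\epsilon^{-2}$, and put

$$\ell_0=\min\{S,\lceil k\log(1/\epsilon)\rceil\}\le2\epsilon^{-2},\qquad\tau=\max\{c_2\epsilon^3,\tau_0\}.$$

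Obtain $\widetilde f_\sigma$ by replacing every chain length $\ell$ by $\min\{\ell,\ell_0\}$. By (10), $\|f_\sigma-\widetilde f_\sigma\|_\infty\le\epsilon/8$. By (13), $\delta_t\ge\tau$ for all $t<\ell_0$.

For a point $x$, let $\mathcal T(x)$ contain the empty word. If $x$ is within distance $2$ of a site $z=z_{j,b}$, also include all prefixes of those words $\alpha$ of length at most $\ell_0$ for which $|\langle v_\alpha,x-z\rangle|>\tau/2$. By (12),

$$|\mathcal T(x)|\le1+32\ell_0/\tau^2\le C\epsilon^{-8}.$$

Call $\alpha$ *popular* if $P\{x:\alpha\in\mathcal T(x)\}\ge\epsilon^2$. There are at most $C\epsilon^{-10}$ popular words. Let $\sigma|s$ be the longest popular prefix of $\sigma$. If $s=\ell_0$, this prefix determines $\widetilde f_\sigma$.

Suppose $s<\ell_0$. Outside a set of measure $\epsilon^2$, we have $\sigma|(s+1)\notin\mathcal T(x)$. At such a point near a site $z$, the vector $y=U_\sigma(x-z)$ has $|y_t|\le\tau/2$ for all $s<t\le\ell_0$. All retained terms $\psi_t$ with $t>s$ then vanish, and the chain reduces to $H_{\min\{\ell,s+1\}}(y)$.

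This reduced length is determined by $\sigma|s$ and the site: it equals $s+1$ if $s<T$, and otherwise $\sigma|s$ determines $\beta(\sigma)$. The only further dependence on $\sigma$ is through $y_{s+1}\in[-\tau/2,\tau/2]$, with Lipschitz constant $F_s\le1/32$.

Group the words in one of two ways:

- If $\tau=c_2\epsilon^3$, group them by their longest popular prefix.
- Otherwise, group them by this prefix and its next letter, if any. In this case $\tau_0>c_2\epsilon^3$, so $B\le d\le C\epsilon^{-24}$.

There are at most $C\epsilon^{-34}$ groups. Two truncated functions in one group differ by at most $\epsilon/32$ outside a set of measure $2\epsilon^2$, and by at most $1/4$ everywhere. The original functions are therefore at $L_2(P)$ distance at most

$$\epsilon/4+\epsilon/32+\sqrt2\,\epsilon/4<\epsilon.$$

Finally, $C\epsilon^{-34}\le(e/\epsilon)^{v_0}$ for a universal $v_0$. ∎

### D.3 Lower Bound

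Put $\kappa'=\min\{\kappa,a^{-2/5}\}$ and $x=(\kappa')^{-1/2}a^{-1/5}\ge1$. Apply Proposition D.1 with $\kappa'$, $k=\sqrt{\kappa'}/8$ and $T=\lceil k\log(1+x)\rceil$. Then

$$T\ge cT_\kappa(a^{2/5}),\qquad\Lambda\le e^{16}\kappa'(1+x)^2\le Ca^{-2/5}.$$

The dimension condition holds for small $c_0$, since $d\ge(c_0a)^{-3}$.

This seed is built for $\gamma'=1+1/\kappa'\in[\gamma,2]$. Multiply its functions by $\gamma/\gamma'\in[1/2,1]$. The result is again a seed, and $\phi_\gamma(\frac\gamma{\gamma'}f)=\frac\gamma{\gamma'}\phi_{\gamma'}f$. At penalty $\gamma$ its gap therefore satisfies $ca^{2/5}\le\Gamma\le1/8$.

Apply Lemma C.1, with $N\ge cVT\log d$, $\eta=\Gamma$ and $p=\min\{1,N/(8n\Gamma^2)\}$. The hard distributions satisfy (2), and

$$\mathfrak M_\gamma^{\rm B}\ge\tfrac14\min\{\Gamma^2,\ N/(8n)\}\ge c\min\{a^{4/5},r^2\}=cr^2.\qquad∎$$

## E Proof of Corollary 5.1

**Lower bound.** Use seed (c) with $\gamma=1/2$, and the distributions of Lemma C.1 with $p=\rho^2$. Every site $z_{j,b}$ has an inner maximizer within distance $1/4$. At $z_0$, every point within distance $1/2$ is a maximizer.

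Since $p/16\le\rho^2\le(1-p)/4$, we can move every site to one of its maximizers with mean squared displacement exactly $\rho^2$. Together with (3), this gives

$$\mathscr R_\rho(P_\omega,f)=\rho^2/4+P_\omega\phi_{1/2}f$$

for every $f$ in the class. The two excess risks thus coincide. Apply Lemma C.1 with $\Gamma\ge c$, $N\ge cVd$ and $\eta=\min\{1/2,\sqrt{N/(8n\rho^2)}\}$.

**Upper bound.** Minimize $\gamma\rho^2/2+\widehat P_\lambda\phi_\gamma f$ over $f\in\mathcal F$ and $\gamma\ge1$, to arbitrarily small tolerance. By (3), the expected excess risk is at most $\rho^2/2+U(\bigcup_{\gamma\ge1}\Phi_\gamma)$, plus that tolerance.

For $\gamma<\gamma'$, let $x$ be a maximizer at penalty $\gamma$. Evaluating the other inner objective at $z+(\gamma/\gamma')(x-z)$ and using (1) gives

$$0\le\phi_\gamma f-\phi_{\gamma'}f\le1/\gamma-1/\gamma'.$$

A grid in $1/\gamma\in(0,1]$, together with (5), now bounds the entropy of the union by $CV\epsilon^{-1/2}\log(d/\epsilon)$ for $\epsilon\le1$. Dudley's inequality gives $U(\bigcup_{\gamma\ge1}\Phi_\gamma)\le C\sqrt{V\log d/n}$. ∎
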